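\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[margin=1.0in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Approximability Of Train Scheduling Between Safe States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A railway system is in a \emph{safe state} when every train is at a node and every node has a free slot. Vujanic and Hill showed that a later safe state can always be reached by moving one train at a time, and they asked for better policies and for performance guarantees. We prove that, in the worst case, no efficient method does substantially better than their policy. With $N$ trains the policy is within a factor $N$ of optimal. Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm is within $N^{1-\varepsilon}$, either for the makespan or for the sum of arrival times. This holds for identical trains with unit travel times that run between two terminals of a planar network of maximum degree three and treewidth two. The same tight bound follows for the blocking job shop with unit operations. We then show that meet points restore guarantees. Suppose that every node has a spare slot and that any $h$ consecutive nodes of a route include one with two. For bounded degrees and comparable travel times, we give an $O(h\log 2h)$-approximation for both objectives, whose schedules return to a safe state at regular intervals. The exponent of $h$ is optimal under the same complexity assumption.
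\end{abstract}

\section{Introduction}

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$I$, $N$ & Set of trains and its size\\
$n_i[0],\dots,n_i[F_i]$ & Route of train $i$\\
$y_i[k]$, $\tau_i[k]$ & Departure time from $n_i[k]$ and travel time to $n_i[k+1]$\\
$t_i$ & Arrival time of train $i$ at its destination\\
$C$ & Congestion: largest number of routes containing one node\\
$D$ & Dilation: largest number of edges in a route\\
$h$ & Spacing of meet points (Definition~\ref{def:meet})\\
\hline
\end{tabular}
\caption{Main notation.}
\end{table}

Dispatching trains on a network with little room to wait involves two difficulties. The trains must not deadlock, and they should arrive early. Vujanic and Hill~\cite{VH} separate the two by ending each optimization horizon in a safe state. From such a state a trivial policy, which moves one train at a time, can always continue the schedule. Their warm starts, anytime methods and decompositions all rest on this fact.

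The question of quality remains. They remark that scheduling between safe states seems easier than the general problem, and they list two open problems: to find more efficient ways of moving between safe states, and to decide whether their procedures admit performance guarantees. There is good reason for optimism. Feasibility is no longer an obstacle, and in the closely related setting of packet routing a constant factor can be achieved with buffers of size two~\cite{LMR,Sch}.

The main result of this paper, Theorem~\ref{thm:hard} in Section~\ref{sec:hard}, is that the trivial policy already has essentially the best guarantee possible in polynomial time. It is hard to distinguish instances in which all $N$ trains can arrive by time $N^{1+\varepsilon}$ from instances in which every schedule needs $N^{1-\varepsilon}$ time units \emph{per train}. The statement applies to every polynomial-time method, including any decomposition or solver run with a polynomial time budget.

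The proof has to account for all the ways in which trains can wait and overtake. Its key step shows that, on certain corridors, every fast schedule contains a small automaton which reads the route of a train and predicts some of its turns. We then construct routes that such an automaton can predict only if a given graph has a large independent set.

Section~\ref{sec:meet} shows that the difficulty comes from long stretches without a meet point. When meet points are at most $h$ nodes apart, Theorem~\ref{thm:meet} gives a guarantee of $O(h\log 2h)$, which is independent of the size of the network and of the fleet.

\section{Literature Review}

Train scheduling with fixed routes is commonly modeled as a job shop with blocking, in which a job keeps its machine until it can move to the next one~\cite{MP,DPP}. From a general initial state, even deciding whether deadlock can be avoided is NP-hard; see~\cite{AIP,OR}. Those results do not apply to safe states, where a schedule always exists.

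Several approximation lower bounds are known for related models. Disser, Klimm and L\"ubbecke~\cite{DKL} prove NP-hardness and APX-hardness results for bidirectional traffic on a path with unlimited waiting space. Bhaskar et al.~\cite{BEK} obtain a nearly logarithmic bound for trains whose routes must be chosen. Mastrolilli and Svensson~\cite{MS} obtain a nearly logarithmic bound for job shops with unlimited storage and operations of very different lengths.

With equal lengths and some storage, the problem becomes much easier. Leighton, Maggs and Rao~\cite{LMR} showed that packets can be routed in time linear in congestion plus dilation with edge buffers of constant size. Such schedules can be found in polynomial time~\cite{LMRi,Rot}, and Scheideler~\cite{Sch} reduced the buffer size to two.

At the other extreme is direct routing, where a packet may never wait once it has started. Busch et al.~\cite{BMMS} derive its inapproximability from graph coloring and show that buffers can be necessary for fast routing. This is the closest earlier hardness result. It relies on collisions that cannot be avoided by pausing, whereas a train may pause at any node for any length of time. We know of no earlier superconstant inapproximability bound for fixed routes and unit travel times when waiting is allowed.

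Our reduction draws on the hardness of finding small consistent automata~\cite{PW}. The idea of taking a product of a hard coloring instance before reducing, so that polynomial overheads become negligible, is due to Alekhnovich et al.~\cite{ABF} and Chalermsook, Laekhanukit and Nanongkai~\cite{CLN}. Our automata may choose their initial state separately for each input, because a dispatcher chooses the order of departure. We overcome this with random questions and a counting argument of the Occam's razor type~\cite{BEHW}.

Section~\ref{sec:meet} uses the iterated random delays of~\cite{LMR}, with square-root frame sizes as in~\cite{Rot}, and the interval-indexed linear programs of~\cite{HSSW}. For $h=1$ its makespan bound is an analogue for node capacities of Scheideler's theorem, and the use of one place for waiting and one for passing is in the spirit of that result. Our contribution there is the treatment of single-slot stretches with a nearly optimal dependence on their length.

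\section{Railway Model and Performance Measures}
\label{sec:model}

We use the model of~\cite{VH}, with all trains initially at nodes. The network is a graph. Each node has a number of slots, which is infinite at terminals, and each edge is a single or a double track. Train $i\in I$ has a fixed route $n_i[0],\dots,n_i[F_i]$ of distinct nodes. We assume $F_i\ge1$, since a train that does not move can be deleted together with its slot. A \emph{schedule} consists of departure times $y_i[k]\ge0$ for $0\le k<F_i$ and a choice of slots, subject to the following rules.

\textbf{Sequentiality.} We require $y_i[k+1]\ge y_i[k]+\tau_i[k]$ for $k<F_i-1$. The arrival time is $t_i=y_i[F_i-1]+\tau_i[F_i-1]$.

\textbf{Edge conflicts.} The train uses the edge from $n_i[k]$ to $n_i[k+1]$ during $[y_i[k],y_i[k]+\tau_i[k])$. Two uses of a single track must be disjoint in time, as must two uses of a double track in the same direction.

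\textbf{Node conflicts.} A train takes a slot of a node when it departs towards that node, and releases it when it departs from the node. Thus it holds a slot of $n_i[k]$ during $[y_i[k-1],y_i[k])$, where $y_i[-1]=-\infty$ and $y_i[F_i]=\infty$. A slot is held by at most one train at a time.

\textbf{Objectives.} We consider the \emph{makespan} $\max_i t_i$ and the \emph{total arrival time} $\sum_i t_i$. The latter is the objective of~\cite{VH}, with the travel times of the last edges included. Our lower bound also covers \emph{throughput}, the number of trains that arrive by a given deadline.

\begin{definition}[Safe state~\cite{VH}]
A state is \emph{safe} if no train is on an edge and no node is full.
\end{definition}

By~\cite[Proposition~1]{VH}, if the initial and final states are safe, the trains can make their whole journeys one after another in a suitable order. This \emph{trivial policy} finishes by time $\sum_{i,k}\tau_i[k]$. That sum is at most $N$ times the optimal makespan, and it is at most the optimal total arrival time. The trivial policy is therefore an $N$-approximation for both objectives.

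\section{Limits on Performance Guarantees}
\label{sec:hard}

\subsection{Corridors}

The networks in this section have two terminals, an origin and a destination, which are shared by all trains. Every other node has one slot, and every edge is a single track with travel time $1$. The initial and final states are thus safe. Fix $L\ge2$ and call a path with $L$ nodes a \emph{line}.

\begin{definition}[Corridor]
A corridor contains a sequence of lines called \emph{trunks}. The origin is adjacent to the first node of the first trunk, and the destination to the last node of the last trunk. The last node $u$ of each trunk is joined to the first node $w$ of the next by one of two elements.
\begin{enumerate}[i)]
\item A \emph{bypass} consists of two lines, numbered $0$ and $1$. Their first nodes are adjacent to $u$ and their last nodes to $w$. A train with bit $b$ takes line $b$.
\item A \emph{bridge} consists of one line $z_1,\dots,z_L$, both of whose ends are adjacent to both $u$ and $w$. A train with bit $0$ takes $u,z_1,\dots,z_L,w$, and a train with bit $1$ takes $u,z_L,\dots,z_1,w$.
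\end{enumerate}
The elements are grouped into $K$ consecutive \emph{sections}. A \emph{plain} section is one bridge. A \emph{sorting} section is a bypass followed by a bridge. The route of train $i$ is given by a word $x(i)\in\{0,1\}^K$, whose bit $x_p(i)$ is used in every element of section $p$.
\end{definition}

A corridor has $O(KL)$ nodes and maximum degree three. Each of its blocks is an edge, a cycle, or three internally disjoint paths with common ends. It is therefore planar and has treewidth two.

Given an ordering of some trains, a \emph{batch} for section $p$ is a maximal group of consecutive trains with the same bit $x_p$.

\begin{proposition}
\label{prop:orders}
Suppose a set $J$ of trains has a schedule with makespan at most $T$. Then there are orderings $\sigma_0,\dots,\sigma_K$ of $J$ such that, for each section $p$,
\begin{enumerate}[a)]
\item $\sigma_p=\sigma_{p-1}$ if the section is plain;
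\item $\sigma_p$ and $\sigma_{p-1}$ agree on any two trains with the same bit $x_p$;
\item $\sigma_p$ has at most $T/L$ batches for section $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
Say that $i$ \emph{precedes} $j$ at a single-slot node if it holds the node first. Suppose both trains use an edge between two such nodes, in either direction. Their departure times onto the edge differ, say $q_i<q_j$. At either end of the edge, $q_i$ is an endpoint of the holding interval of $i$, and $q_j$ is an endpoint of that of $j$. If $j$ preceded $i$ there, we would have $q_j\le q_i$. So $i$ precedes $j$ at both ends. It follows that two trains have the same order at all nodes of a path that both traverse, even in opposite directions.

Consider a bridge, and let $i$ precede $j$ at $u$. Then $i$ takes its first node of the line before $j$ takes any, so $i$ precedes $j$ on the whole line. Train $i$ takes $w$ when it releases its last node of the line. Train $j$ takes that node no earlier, and takes $w$ later still. Hence the orders at $u$, on the line and at $w$ coincide.

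Let $\sigma_0$ be the order on the first trunk and $\sigma_p$ the order on the bridge of section $p$. Part a) follows. So does b), because trains with the same bit follow the same path through a bypass.

For c), let $e_i$ be the time at which $i$ leaves the node $u$ of this bridge. These times increase along $\sigma_p$. If $j$ follows $i$ and has the opposite bit, its first node of the line is the last node of $i$. Train $i$ releases that node at time $e_i+L$ or later, so $e_j\ge e_i+L$. With $R$ batches, the last train therefore leaves the line at time $RL$ or later.
\end{proof}

Bridges alone can already force an almost sequential schedule.

\begin{example}
\label{ex:gap}
Take $N\ge2$ trains and $K=\lceil16\ln N\rceil$ plain sections. Two random words differ in fewer than $K/4$ positions with probability at most $e^{-K/8}\le N^{-2}$. We can thus choose the routes so that any two words differ in at least $K/4$ positions. All the orderings $\sigma_p$ are equal. Summing over consecutive pairs of trains shows that some section has at least $1+(N-1)/4$ batches. Since $C=N$ and $D=\Theta(L\log N)$, every schedule has makespan at least
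\[
NL/4=\Omega(CD/\log C),
\]
while the trivial policy takes time $CD$. The $O(C+D)$ bound of packet routing thus fails almost as badly as possible when nodes have one slot.
\end{example}

The next proposition is a partial converse to Proposition~\ref{prop:orders}.

\begin{proposition}
\label{prop:convoy}
Let $\sigma_0$ be an ordering of at most $L$ trains. For a plain section put $\sigma_p=\sigma_{p-1}$. For a sorting section obtain $\sigma_p$ from $\sigma_{p-1}$ by moving the trains with $x_p=0$ to the front, keeping the order within each of the two groups. If every $\sigma_p$ has at most $R$ batches for section $p$, then these trains have a schedule with makespan $O(KRL)$.
\end{proposition}

\begin{proof}
We move the trains in \emph{flights}, one flight at a time. The trains of a flight stand at the origin or one behind another on a line. They depart two time units apart, foremost first. Each runs without stopping to the farthest node of its target line that is not assigned to an earlier train, or to the destination. In all the flights below, the track to be covered is otherwise empty and is used in one direction only. No train catches up with another, and the flight takes time $O(L)$.

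One flight puts the trains on the first trunk in the order $\sigma_0$. To cross a bypass, one flight distributes them over its two lines. Two more move first line $0$ and then line $1$ onto the next trunk, which produces the order $\sigma_p$. To cross a bridge, we use one flight per batch from trunk to trunk. A last flight reaches the destination. Every line has room for all the trains, and there are at most $K(R+3)+2$ flights.
\end{proof}

\subsection{Encoding a Graph in the Routes}

Let $G=(V,E)$ be a graph with $V=\{1,\dots,\nu\}$ and $\nu\ge3$. Write $\chi$ for its chromatic number and $\alpha$ for its independence number, and fix an integer $d\ge1$. There is one train for each tuple $X\in V^d$, so $N=\nu^d$.

A \emph{probe} is a pair $(\ell,v)\in\{1,\dots,d\}\times V$. Applied to train $X$, it produces a \emph{question} and an \emph{answer},
\[
q(X;\ell,v)=(\ell,\{X_\ell,v\}),\qquad
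a(X;\ell,v)=
\begin{cases}
1&\text{if }\{X_\ell,v\}\in E\text{ and }X_\ell<v,\\
0&\text{otherwise.}
\end{cases}
\]
The set $\{X_\ell,v\}$ is unordered, so the question does not say which element belongs to the train. If the same question $(\ell,e)$ is produced for two trains, their answers differ exactly when $e$ is an edge and their $\ell$-th coordinates are its two ends.

Let $Q$ be the set of possible questions, so that $|Q|\le d\nu^2$. Give the questions distinct binary codes of length $\beta=\lceil\log_2|Q|\rceil$. Algorithm~\ref{alg:instance} builds the instance.

\begin{algorithm}[htbp]
\caption{Corridor Instance For A Graph $G$}
\label{alg:instance}
\begin{algorithmic}[1]
\State $L\gets N$, \quad $m\gets\lceil3d\nu\ln N\rceil$, \quad $K\gets m(\beta+1)$
\State build a corridor of $m$ groups, each with $\beta$ sorting sections followed by one plain section
\ForAll{$X\in V^d$ and $r=1,\dots,m$}
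\State draw a uniformly random probe, independently of all others
\State let $q_r(X)$ and $a_r(X)$ be the question and answer it produces for $X$
\State in group $r$, route $X$ by the code of $q_r(X)$ followed by the bit $a_r(X)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:complete}
For every outcome of the probes, there is a schedule with makespan $O(\chi^dK|Q|N)$.
\end{proposition}

\begin{proof}
Color $G$ properly with $\chi$ colors, and divide the trains into $\chi^d$ classes according to the colors of their coordinates. Within a class, equal questions have equal answers, because the two ends of an edge have different colors.

Apply Proposition~\ref{prop:convoy} to one class. Each sorting section has at most two batches. The $\beta$ sorting sections of group $r$ perform a radix sort, after which trains with the same question $q_r$ are consecutive. The plain section that follows thus has at most $|Q|$ batches. The class needs time $O(K|Q|N)$, and we run the classes one after another.
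\end{proof}

\subsection{From Schedules to Predictors}

An arbitrary schedule need not keep any group of trains together. It can regroup them at every bypass, with full knowledge of their remaining routes. The following notion captures what such regrouping can achieve.

\begin{definition}[Predictor]
A \emph{predictor of width $W$} has the state set $[W]=\{1,\dots,W\}$ and consists of maps
\[
\delta_r:[W]\times Q\to[W],\qquad o_r:[W]\to\{0,1\}\qquad(r=1,\dots,m).
\]
It \emph{explains} train $X$ if there is an initial state $s_0$, which may depend on the entire route of $X$, such that the states $s_r=\delta_r(s_{r-1},q_r(X))$ satisfy $o_r(s_r)=a_r(X)$ for all $r$.
\end{definition}

\begin{proposition}
\label{prop:predictor}
If a nonempty set $J$ of trains arrives by time $T$ in some schedule, then one predictor of width at most $\min\{N,\,2KT/N\}$ explains all trains in $J$.
\end{proposition}

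\begin{proof}
Delete the other trains and take the orderings of Proposition~\ref{prop:orders}. \emph{Mark} the first train of $\sigma_0$ and, for every $p\ge1$, the first train of each batch of $\sigma_p$ for section $p$. This defines a single set $M$ of marked trains, which we use in all sections. Since $L=N$ and there is at least one batch, $T\ge N$. Hence $|M|\le1+KT/N\le2KT/N$, and of course $|M|\le N$.

For $i\in J$, let $\lambda_p(i)$ be the last marked train in $\sigma_p$ that does not come after $i$. For $p\ge1$ it lies in the batch of $i$, so
\begin{equation}
\label{eq:leader}
x_p(\lambda_p(i))=x_p(i).
\end{equation}

We claim that, for the given orderings, $\lambda_p(i)$ depends only on $\lambda_{p-1}(i)$ and $x_p(i)$. In a plain section $\lambda_p(i)=\lambda_{p-1}(i)$. In a sorting section, let $M'$ be the set of marked trains whose $p$-th bit is $x_p(i)$. By~\eqref{eq:leader}, $\lambda_p(i)$ is the last member of $M'$ that does not come after $i$ in $\sigma_p$. By Proposition~\ref{prop:orders}b), the same description holds with $\sigma_{p-1}$ in place of $\sigma_p$. In $\sigma_{p-1}$, a marked train comes after $i$ if and only if it comes after $\lambda_{p-1}(i)$. So $\lambda_p(i)$ is the last member of $M'$ that does not come after $\lambda_{p-1}(i)$ in $\sigma_{p-1}$. This proves the claim.

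Use $M$ as the state set, and give train $i$ the states $s_r=\lambda_{r(\beta+1)}(i)$. The bits of the sorting sections of group $r$ are determined by $q_r(i)$, and the plain section leaves $\lambda$ unchanged. By the claim, $s_r$ is a function of $s_{r-1}$ and $q_r(i)$ that is the same for all $i\in J$. Extend it arbitrarily to a map $\delta_r$. Finally put $o_r(s)=x_{r(\beta+1)}(s)$ for $s\in M$. Equation~\eqref{eq:leader} gives $o_r(s_r)=a_r(i)$.
\end{proof}

\begin{proposition}
\label{prop:sound}
With probability at least $1/2$ over the probes, every predictor of every width $W\le N$ explains at most $mW(\alpha^d+3|Q|)$ trains.
\end{proposition}

\begin{proof}
Fix a predictor before the probes are drawn. Say that $X$ \emph{fits} a pair $(r,s)$ if
\[
o_r\bigl(\delta_r(s,q(X;\ell,v))\bigr)=a(X;\ell,v)\quad\text{for all probes }(\ell,v).
\]
If $X$ and $X'$ fit the same pair, then $X_\ell$ and $X'_\ell$ are not adjacent for any $\ell$. Otherwise the probe $(\ell,X'_\ell)$ for $X$ and the probe $(\ell,X_\ell)$ for $X'$ would produce the same question with different answers. The tuples that fit $(r,s)$ thus lie in a product of $d$ independent sets. Call a train \emph{ordinary} if it fits no pair. All but at most $mW\alpha^d$ trains are ordinary, and this property does not depend on the drawn probes.

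Fix an ordinary train and an initial state. Its first $r-1$ probes determine $s_{r-1}$, and the train does not fit $(r,s_{r-1})$. Conditionally on these probes, the $r$-th prediction is therefore wrong with probability at least $1/(d\nu)$. Summing over initial states, the train is explained with probability at most
\[
W\Bigl(1-\frac1{d\nu}\Bigr)^m\le N\cdot N^{-3}=N^{-2}.
\]
Different trains have independent probes. With $z=3mW|Q|$, the probability that at least $z$ ordinary trains are explained is at most $\binom Nz N^{-2z}\le N^{-z}$.

There are $(W^{W|Q|}2^W)^m\le N^{2mW|Q|}$ predictors of width $W\le N$. The statement thus fails with probability at most
\[
\sum_{W\ge1}N^{-mW|Q|}\le\frac1{N-1}\le\frac12.\qedhere
\]
\end{proof}

\subsection{Near-Optimality of the Trivial Policy}

We use the following gap theorem of Feige and Kilian~\cite{FK}, as derandomized by Zuckerman~\cite{Zuc}: \emph{for every $\eta>0$, it is NP-hard to distinguish $\nu$-vertex graphs with $\chi\le\nu^\eta$ from those with $\alpha\le\nu^\eta$.}

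\begin{theorem}[Hardness of scheduling between safe states]
\label{thm:hard}
Fix $0<\varepsilon<1$. There is a randomized polynomial-time reduction from Boolean formulas to corridor instances with $N$ trains and at most $N^{1+\varepsilon}$ nodes such that
\begin{enumerate}[a)]
\item if the formula is satisfiable, there is always a schedule with makespan at most $N^{1+\varepsilon}$;
\item if it is not, then with probability at least $1/2$, every schedule has at most $T/N^{1-\varepsilon}$ arrivals by time $T$, for all $T\ge0$.
\end{enumerate}
Consequently, unless $\mathrm{NP}=\mathrm{ZPP}$, no algorithm running in polynomial or expected polynomial time approximates the makespan, the total arrival time or the throughput on corridors within a factor $N^{1-\varepsilon}$. The same holds with $N$ replaced by $C$, by $D$ or by the number of nodes.
\end{theorem}

\begin{proof}
Put $\eta=\varepsilon/2$ and $d=\lceil10/\varepsilon\rceil$. Reduce the formula to a graph by the gap theorem and apply Algorithm~\ref{alg:instance}. This takes polynomial time because $d$ is constant. We may assume that $\nu$ is large, since a graph of bounded size can be decided directly and replaced by a large edgeless or complete graph. We have
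\[
m=O(\nu\log\nu),\qquad K=O(\nu\log^2\nu),\qquad |Q|=O(\nu^2),\qquad \nu^5\le N^{\varepsilon/2}.
\]
In particular, the number of nodes is $O(KN)$, which is at most $N^{1+\varepsilon}$.

In case a), $\chi^d\le N^{\varepsilon/2}$. Proposition~\ref{prop:complete} gives a makespan of at most $N^{\varepsilon/2}\nu^5N\le N^{1+\varepsilon}$.

In case b), $\alpha^d\le N^{\varepsilon/2}$. On the event of Proposition~\ref{prop:sound}, Proposition~\ref{prop:predictor} bounds the number of arrivals by time $T$ by
\[
\frac{2KT}{N}\,m\,(\alpha^d+3|Q|)\le\frac TN\,\nu^5N^{\varepsilon/2}\le\frac{T}{N^{1-\varepsilon}}.
\]

For the consequences, run the reduction with $\varepsilon/3$ in place of $\varepsilon$. In case b), the $z$-th arrival occurs at time $zN^{1-\varepsilon/3}$ or later. An $N^{1-\varepsilon}$-approximation therefore returns values in the following ranges.
\[
\begin{array}{lcc}
&\text{case a)}&\text{case b)}\\
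\text{makespan}&\le N^{2-2\varepsilon/3}&\ge N^{2-\varepsilon/3}\\
\text{total arrival time}&\le N^{3-2\varepsilon/3}&\ge \frac12N^{3-\varepsilon/3}\\
\text{throughput by time }N^{1+\varepsilon/3}&\ge N^{\varepsilon}&\le N^{2\varepsilon/3}
\end{array}
\]
For large $N$ the ranges are disjoint. We obtain a test that always accepts satisfiable formulas and rejects the others with constant probability. If the running time is bounded only in expectation, the test accepts once twice that bound has elapsed. Hence $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$.

Finally, run the reduction with $\varepsilon/6$. Then $C$, $D$ and the number of nodes are at most $N^{1+\varepsilon/6}$. Their $(1-\varepsilon)$-th powers are at most $N^{1-\varepsilon/2}$, a ratio which the preceding argument excludes on these instances.
\end{proof}

The theorem carries over to the standard machine scheduling model behind train dispatching. In the \emph{blocking job shop without swaps}~\cite{MP}, a job holds each machine until its next operation starts, and jobs may not exchange machines at the same instant.

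\begin{corollary}
Unless $\mathrm{NP}=\mathrm{ZPP}$, neither the makespan nor the total completion time of a blocking job shop without swaps, with $N$ jobs and $N'$ machines, can be approximated in polynomial time within $\max\{N,N'\}^{1-\varepsilon}$. This holds even if all operations have unit length and no job visits a machine twice.
\end{corollary}

\begin{proof}
Take the trains as jobs and the single-slot nodes as machines. An operation starts when the train takes the node. The schedules of Proposition~\ref{prop:convoy} contain no simultaneous exchanges, so they are feasible for the job shop. Conversely, the proof of Proposition~\ref{prop:orders} uses the edge rule only to show that two trains do not depart onto an edge at the same instant. In the job shop, this is excluded by machine capacity for equal directions and by the ban on swaps for opposite directions. Both parts of Theorem~\ref{thm:hard} therefore hold for job completion times.
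\end{proof}

\section{Performance Guarantees From Meet Points}
\label{sec:meet}

In a corridor, no node between the terminals can hold a waiting train while another passes. We now show that regularly spaced nodes of this kind remove the dependence on $N$.

\begin{definition}[Spare slots and meet points]
\label{def:meet}
Reserve one slot at the origin and one at the destination of every train. The remaining slots are \emph{spare}. A \emph{meet point} is a node with at least two spare slots. An instance has \emph{spacing} $h$, where $1\le h\le D$, if every node has a spare slot and any $h$ consecutive interior nodes of a route include a meet point.
\end{definition}

When all routes end at terminals, as in the full-horizon model of~\cite{VH}, every node has a spare slot exactly when the initial state is safe.

We use two standard tools. The first is the Chernoff bound: if $Y$ is a sum of independent indicators with $\mathbb EY\le B$, then $\Pr[Y>(1+\gamma)B]\le\exp(-\gamma^2B/3)$ for $0<\gamma\le1$.

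The second is the constructive local lemma~\cite{MT}. Consider polynomially many efficiently checkable events determined by independent, efficiently sampled variables. Suppose each has probability at most $\pi$ and shares variables with at most $\Gamma$ events, itself included. If $e\pi\Gamma\le1$, an assignment avoiding all the events can be found in expected polynomial time.

\subsection{Sparse Timetables}

A \emph{timetable} assigns a number $\theta_i[k]\ge0$ to each \emph{visit} $(i,k)$ of train $i$ to node $n_i[k]$, for $0\le k\le F_i$. It is a planning device and need not be feasible. An \emph{$A$-window} is an interval $[rA,(r+1)A)$ with $r$ an integer. A timetable is \emph{$(A,\mu)$-sparse} if every node has at most $\mu A$ visits in each $A$-window.

Let $c\le1/300$ be a sufficiently small positive absolute constant, and put
\[
\rho=c/h,\qquad S=\bigl\lceil264\,\rho^{-1}\ln\rho^{-1}\bigr\rceil.
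\]
Thus $S=O(h\log2h)$ and $\rho S=O(\log2h)$.

\begin{proposition}
\label{prop:sparse}
An $(S,4\rho)$-sparse timetable with $\theta_i[k]=O(hC+D)$ and $\frac12\le\theta_i[k+1]-\theta_i[k]\le\frac32$ can be computed in expected polynomial time.
\end{proposition}

\begin{proof}
\emph{Parameters.} Let $A_0=\lceil C/\rho+D\rceil$. While $A_s\ge\rho^{-8}$, put $A_{s+1}=\lceil\sqrt{A_s}\,\rceil$ and $\gamma_s=A_s^{-1/8}$. At the first index $s^*$ with $A_{s^*}<\rho^{-8}$, put $A_{s^*+1}=S$ and $\gamma_{s^*}=1$. For small $c$,
\begin{equation}
\label{eq:lll}
\gamma_s^2\rho A_{s+1}\ge33\ln A_s\qquad(0\le s\le s^*).
\end{equation}
Indeed, for $s<s^*$ the left side is at least $\rho A_s^{1/4}\ge A_s^{1/8}$, and for $s=s^*$ it is at least $33\ln\rho^{-8}$.

For $1\le s\le s^*$ we have $\rho^{-4}\le A_s\le A_{s-1}/2$ and $A_{s+1}\le A_s$. Therefore
\[
\sum_{s<s^*}\gamma_s=O(\rho),\qquad \sum_{s=1}^{s^*}\frac1{A_s}\le2\rho^4.
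\]
Define $\mu_1=(1+\gamma_0)\rho$ and $\mu_{s+1}=(1+\gamma_s)(1+4/A_s)\mu_s$ for $1\le s\le s^*$. For small $c$, all these numbers lie in $[\rho,4\rho]$. Step $s$ will produce an $(A_{s+1},\mu_{s+1})$-sparse timetable. Its bad events are that a given node has too many visits in a given $A_{s+1}$-window.

\emph{Step $0$.} Put $\theta_i[k]=k+U_i$, with independent $U_i$ uniform in $\{0,\dots,A_0-1\}$. The expected number of visits to a node in an $A_1$-window is at most $CA_1/A_0\le\rho A_1$. Visits to one node belong to different trains and are thus independent. By~\eqref{eq:lll}, each bad event has probability at most $A_0^{-11}$. Counting only the windows that a visit can reach, it shares variables with at most $C(D+1)A_0\le A_0^3$ events. The local lemma applies.

\emph{Step $s\ge1$.} Write $A=A_s$ and $A'=A_{s+1}$. We add a random delay $\varphi_i[k]$ to $\theta_i[k]$. Divide the indices $k$ into blocks $[bA^4,(b+1)A^4)$. Draw independent variables $U_{i,b}$ uniform in $\{0,\dots,A^2-1\}$ and $Z_{i,b}$ uniform in $\{0,\dots,A-1\}$. On block $b$, the delay equals $U_{i,b}$ up to index $bA^4+Z_{i,b}A^3$. It then changes linearly to $U_{i,b+1}$ over the next $A^3$ indices, and keeps that value to the end of the block. In particular,
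\[
0\le\varphi_i[k]<A^2,\qquad|\varphi_i[k+1]-\varphi_i[k]|\le1/A.
\]

Fix a visit and an $A'$-window. For all but at most one value of $Z_{i,b}$, the delay equals one of the uniform variables, and the visit lands in the window with probability at most $A'/A^2$. For the remaining value, the delay is a convex combination of two uniform variables. One of them has weight at least $1/2$, and conditioning on the other bounds the probability by $2A'/A^2$. The overall probability is at most $(1+1/A)A'/A^2$.

The visits that can reach the window have old times in an interval of length at most $A^2+A$. This interval meets at most $A+2$ of the $A$-windows, so a given node has at most $\mu_sA(A+2)$ such visits. The expected number that land in the window is at most
\[
(1+2/A)(1+1/A)\mu_sA'\le(1+4/A)\mu_sA'.
\]
These visits are again independent, so by~\eqref{eq:lll} each bad event has probability at most $A^{-11}$. The event depends on at most $3A(A+2)\le6A^2$ variables. Each variable affects at most $2A^4$ visits, and each visit can reach at most $2A^2$ windows. Hence $\Gamma\le24A^8$, and the local lemma applies.

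\emph{Conclusion.} After step $s^*$ the timetable is $(S,4\rho)$-sparse. The increments were initially $1$ and have changed by at most $\sum_{s=1}^{s^*}1/A_s\le1/2$. All times are at most $D+A_0+\sum_{s=1}^{s^*}A_s^2=O(A_0)$. The numbers of steps and events are polynomial in the input size.
\end{proof}

\subsection{Scheduling in Rounds}

We turn the timetable into a schedule with one round per $S$-window. Let $r_i^-$ be the index of the window containing $\theta_i[0]$. Let $r_i^+$ be the larger of $r_i^-+1$ and the index of the window containing $\theta_i[F_i]$.

\begin{proposition}
\label{prop:stops}
In expected polynomial time one can choose, for all $i$ and $r_i^-<r<r_i^+$, a meet point $P(i,r)$ that train $i$ visits in window $r$, such that $P(i,r)\ne P(j,r')$ whenever $i\ne j$ and $|r-r'|\le1$.
\end{proposition}

\begin{proof}
For such $r$, the timetable of train $i$ begins before window $r$ and ends after it. The train therefore visits at least $\lfloor2S/3\rfloor\ge S/2$ consecutive interior nodes in the window. Since $S\ge2h$, these include at least $g=\lceil S/(4h)\rceil$ meet points. Fix $g$ of them, and choose $P(i,r)$ among these uniformly and independently.

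A bad event is that two given pairs $(i,r)$ and $(j,r')$, with $i\ne j$ and $|r-r'|\le1$, both choose a given node. It has probability $g^{-2}$. A node has at most $12\rho S$ visits in three consecutive windows, so each choice occurs in at most $12g\rho S$ bad events. The local lemma applies because
\[
e\cdot g^{-2}\cdot24g\rho S\le96e\rho h=96ec<1.\qedhere
\]
\end{proof}

Let $P(i,r_i^-)$ be the origin of train $i$ and $P(i,r_i^+)$ its destination. For $r_i^-<r\le r_i^+$, the \emph{leg} of train $i$ in round $r$ is the part of its route from $P(i,r-1)$ to $P(i,r)$. If a leg is given the integer offset $b\ge0$, its \emph{tick} at its $k$-th node is $b+k$, counting from $k=0$. Algorithm~\ref{alg:rounds} assumes that travel times are at most $\kappa$.

\begin{algorithm}[htbp]
\caption{Policy From Safe State To Safe State Through Meet Points}
\label{alg:rounds}
\begin{algorithmic}[1]
\State compute the timetable and the stops $P(i,r)$ by Propositions~\ref{prop:sparse} and~\ref{prop:stops}
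\For{$r=1,\dots,\max_ir_i^+$}
\ForAll{legs of round $r$}
\State give the leg the least offset for which, at each of its nodes, its tick differs by at least $2$ from the ticks already assigned there in this round
\EndFor
\State each train leaves each node of its leg but the last at $\kappa$ times its tick, measured from the start of the round
\State end the round when all its legs are complete
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantees from meet points]
\label{thm:meet}
Consider an instance with spacing $h$, travel times in $[1,\kappa]$ and maximum degree $\Delta$. The following can be computed in expected polynomial time:
\begin{enumerate}[a)]
\item a schedule with makespan $O(\kappa(hC+D)\log2h)$, which is within a factor $O(\kappa\Delta h\log2h)$ of optimal;
\item a schedule whose total arrival time is within a factor $O(\kappa\Delta h\log2h)$ of optimal.
\end{enumerate}
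Both schedules pass through a safe state at least once every $O(\kappa h\log^22h)$ time units.
\end{theorem}

\begin{proof}
We first show that Algorithm~\ref{alg:rounds} produces a feasible schedule. Designate one spare slot of every node as its \emph{through slot}, and a second spare slot of every meet point as its \emph{waiting slot}. A train uses its reserved slots at its origin and destination, waiting slots at its other stops, and through slots elsewhere.

The waiting slot of $P(i,r)$ is held by train $i$ only within rounds $r$ and $r+1$. By Proposition~\ref{prop:stops}, no other train needs it in those rounds. If a leg has tick $z$ at a node, its use of the through slot and of the edges at that node lies within $[\kappa(z-1),\kappa(z+1))$. These intervals are disjoint for different legs of a round, so there are no conflicts. At the end of each round all trains are at nodes and all through slots are free, so the state is safe.

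For a), note that all visits of a leg of round $r$ have timetable values in windows $r-1$ and $r$. A leg thus has at most $H=\min\{D+1,4S\}$ nodes, and each node lies on at most $8\rho S$ legs of the round. Each pair of a node and an earlier leg through it excludes at most three offsets. The chosen offset is therefore at most $24\rho SH$, and the round lasts at most
\[
\kappa(24\rho S+1)H=O(\kappa H\log2h).
\]
Since $H\le4S$, this gives the stated interval between safe states. There are $O((hC+D)/S+1)$ rounds, so the makespan is $O(\kappa(hC+D)\log2h)$.

In any schedule, a train whose route contains a node $n$ spends at least one time unit on an edge at $n$, and at most $2\Delta$ trains do so simultaneously. Hence
\begin{equation}
\label{eq:load}
t_i\ge F_i,\qquad |\{i:\ n\text{ is on the route of }i,\ t_i\le T\}|\le2\Delta T.
\end{equation}
The optimal makespan is thus at least $\max\{D,C/(2\Delta)\}$, which proves a).

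For b), let $p$ range over $0,\dots,\lceil\log_2(\kappa N^2D)\rceil$, and solve the linear program
\[
\begin{array}{lll}
\min&\displaystyle\sum_{i,p}2^{p-1}\xi_{ip}\\
\text{s.t.}&\displaystyle\sum_p\xi_{ip}=1&\text{for all }i,\\
&\displaystyle\sum_{i:\,n\text{ on route }i}\ \sum_{p'\le p}\xi_{ip'}\le2\Delta\,2^p&\text{for all }n,p,\\
&\xi\ge0,\qquad\xi_{ip}=0\text{ whenever }F_i>2^p.
\end{array}
\]
Comparison with the trivial policy shows that an optimal schedule has $1\le t_i\le\kappa N^2D$ for all $i$. By~\eqref{eq:load}, setting $\xi_{ip}=1$ for $p=\lceil\log_2t_i\rceil$ is feasible. The value of the program is therefore at most the optimal total arrival time.

Given an optimal $\xi$, put train $i$ in class $p(i)$, the least $p$ with $\sum_{p'\le p}\xi_{ip'}\ge1/2$. Class $p$ has dilation at most $2^p$ and congestion at most $4\Delta2^p$. Schedule the classes one after another in increasing order, using a). The trains of the other classes stay in their reserved slots and do not interfere. Summing a geometric series, train $i$ arrives by time $O(2^{p(i)}\kappa\Delta h\log2h)$. More than half of its mass lies on indices $p\ge p(i)$, so it contributes at least $2^{p(i)-2}$ to the value of the program. Summing over the trains proves b).
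\end{proof}

\begin{remark}
The dependence on $h$ is nearly optimal in two senses. A corridor has spacing $h=D$, with $\kappa=1$ and $\Delta=3$. Example~\ref{ex:gap} with $L=N$ has optimal makespan $\Omega(hC/\log h)$, so the makespan bound in a) is tight up to a factor $O(\log^2h)$. By Theorem~\ref{thm:hard}, no polynomial-time algorithm achieves a ratio $O(h^{1-\varepsilon})$ on all such instances unless $\mathrm{NP}=\mathrm{ZPP}$.
\end{remark}

Theorem~\ref{thm:meet} also bears on the time-wise decomposition of~\cite{VH}, which plans from one safe configuration to the next. For bounded $h$, $\kappa$ and $\Delta$, requiring a safe state at intervals of a suitable constant length costs only a constant factor. This holds for the safe states selected by Algorithm~\ref{alg:rounds}. We make no such claim for the horizons selected in~\cite{VH}.

\section{Conclusions}

Safe states settle feasibility, but one spare slot per node permits essentially no polynomial-time guarantee beyond that of moving one train at a time. A second spare slot at bounded intervals permits a constant factor, on networks of bounded degree with comparable travel times. These are worst-case results. The hard corridors rely on prescribed routes that cross the same track in opposite directions, and the constants in Section~\ref{sec:meet} are large.

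Several questions remain open. The reduction is randomized, and it would be desirable to base Theorem~\ref{thm:hard} on $\mathrm P\ne\mathrm{NP}$. We do not know whether the factor $\log2h$ in Theorem~\ref{thm:meet} can be removed. That theorem also reserves separate slots for departing and arriving trains, and so does not cover transitions in which they must share slots. Finally, our lower bound leaves open the case of single-slot networks in which every edge is used in one direction only.

\end{document}
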